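# Bayesian Closed Surface Fitting at the Smoothness of the Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed surface can be fitted to a noisy point cloud by regressing the points on coordinates in a torus. For an $\alpha$-Hölder parameterization, Binette, Pati and Dunson (2020) obtained the posterior contraction rate $N^{-\alpha/(2\alpha+2)}$, up to a logarithmic factor. We show that in the same model the surface can be learned polynomially faster than its parameterization. If the surface has smoothness $\beta\ge\max(2,\alpha)$ and no part of it is undersampled, the minimax rate in Hausdorff distance is
$$(\log N/N)^{\min\{\beta/(2\beta+2),\ \alpha\beta/(2\alpha+2)\}}.$$
A rough parameterization therefore costs nothing precisely when $\alpha\beta\ge1$. We prove that there are priors on tensor product surfaces whose posteriors attain this rate without knowledge of $\alpha$, $\beta$ or the noise variance. If the surface is also nowhere oversampled, the optimal rate for $\alpha\beta<1$ is smaller by exactly the factor $(\log N)^\beta$. For given $\beta$, either rate can be attained together with the log-free rate for the parameterization.

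**Keywords:** Adaptation; Bayesian nonparametrics; Closed surfaces; Hausdorff distance; Minimax rates.

## 1. Introduction

The purpose of surface reconstruction is to recover a subset of $\mathbb R^3$ from points observed near it. Parametric methods assign two coordinates to each point and then estimate the map from coordinates to space. This map reflects the assignment of coordinates as much as the object being measured. For example, coordinates that are piecewise affine over a mesh give a map that is typically only Lipschitz, however smooth the object is.

Binette et al. (2020) placed a shrinkage prior on tensor products of the cyclic basis of Róth et al. (2009). Their Theorem 9 treats observed coordinates and Gaussian noise of unknown variance. It gives posterior contraction in $L_2$ at the rate $N^{-\alpha/(2\alpha+2)}\log^tN$, where $\alpha$ is the smallest Hölder exponent among the three components of the map. For estimating the map this exponent is optimal (Stone, 1982). Priors that remove the logarithm, or that are optimal in the supremum norm, are known in the standard nonparametric models (Gao and Zhou, 2016; Hoffmann et al., 2015). Passing from the map to its image, such results give at best the Hausdorff bound $(\log N/N)^{\alpha/(2\alpha+2)}$.

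The literature on manifold estimation targets the set directly and does not use coordinates. Polynomial rates are available when the noise vanishes with the sample size (Aamari and Levrard, 2019; Qiao and Yao, 2026). Under Gaussian noise of fixed variance the rates are logarithmic (Genovese et al., 2012; Capitao-Miniconi et al., 2023). Closer in structure to our problem is regression on a nonparametrically generated covariate, where Mammen et al. (2012) analyze two-stage estimators. A transition from an oracle rate to a rate limited by a rough nuisance function also occurs for treatment effects (Kennedy et al., 2024).

We keep the observation model of Binette et al. (2020) and distinguish the smoothness $\beta$ of the surface from the smoothness $\alpha$ of the map. Their exponent $\alpha/(2\alpha+2)$ is then multiplied by $\beta$, until it reaches the value $\beta/(2\beta+2)$ that a $\beta$-smooth parameterization would give. This is a strict gain whenever $\beta>\alpha$. For $\alpha=1/2$ and $\beta=4$ the exponent rises from $1/6$ to $2/5$. We prove adaptive posterior contraction at the new rate, with lower bounds that match up to constants. Our priors depend on $N$ and come from an existence argument. We make no claim that the shrinkage prior of Binette et al. (2020) attains the new rate.

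## 2. Outline of the Method

### 2.1. Terminology

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. A function is in $C^\alpha$ if its derivatives up to order $k=\lceil\alpha\rceil-1$ are bounded and those of order $k$ are $(\alpha-k)$-Hölder. We write $\|\cdot\|_{C^\alpha}$ for the supremum of the usual norms over exponents in $(0,\alpha]$. This is an equivalent norm, and it is nondecreasing in $\alpha$. Fix a large constant $L$ and an upper bound $\bar\beta\ge2$ for the smoothness of the surface.

**Definition 1** *For $2\le\beta\le\bar\beta$, the class $\mathcal M(\beta)$ consists of the nonempty connected sets $M=\{f=0\}\subset B(0,L)$, where $f:\mathbb R^3\to\mathbb R$ satisfies*
$$\|f\|_{C^\beta}\le L,\qquad |\nabla f|\ge1/L\ \text{ on }M,\qquad |f(y)|\ge\min\{1,d(y,M)\}/L\ \text{ for all }y.$$

Every connected closed $C^\beta$ surface embedded in $\mathbb R^3$ belongs to $\mathcal M(\beta)$ for some $L$.

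By a *tensor product prior* we mean a prior under which the surface has the form $\sum_{j,k}d_{jk}B_j^n(u)B_k^m(v)$, with $d_{jk}\in\mathbb R^3$ and $B_j^n(u)\propto\{1+\cos(u+2\pi j/(2n+1))\}^n$. The functions $B_0^n,\dots,B_{2n}^n$ span the trigonometric polynomials of degree at most $n$ (Róth et al., 2009). These surfaces are therefore dense in $C(\mathbb T^2;\mathbb R^3)$.

### 2.2. Closed Surface Model

The data are $Z=\{(t_i,p_i)\}_{i=1}^N$, where
$$p_i=S(t_i)+\sigma e_i,\qquad t_i\sim G,\qquad e_i\sim\mathrm N(0,I_3),$$
and all $t_i,e_i$ are independent. The design law $G$ on $\mathbb T^2$ is given, with a density bounded above and away from zero. The parameter is $\theta=(S,\sigma)$, and the surface is $M_S=S(\mathbb T^2)$. As in the Hölder class of Binette et al. (2020), $S$ need not be injective, so $M_S$ may have any genus.

**Definition 2** *Let $\mathcal H(\alpha)=\{(S,\sigma):\|S\|_{C^\alpha}\le L,\ 1/L\le\sigma\le L\}$. The class $\Theta(\alpha,\beta)$ consists of the $\theta\in\mathcal H(\alpha)$ with $M_S\in\mathcal M(\beta)$ and*
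$$G\{|S-x|\le r\}\ge r^2/L\qquad(x\in M_S,\ 0<r\le1).\tag{1}$$
*The subclass $\Theta^\circ(\alpha,\beta)$ is defined by the further condition*
$$G\{|S-x|\le r\}\le Lr^2\qquad(x\in\mathbb R^3,\ r>0).\tag{2}$$

These conditions bound the sampling density on the surface from below and from above. For $\alpha\ge1$ the map is Lipschitz, and (1) holds automatically after enlarging $L$. All three classes shrink as their indices increase.

### 2.3. Locating a Surface from Local Moments

We use a preliminary estimate of $S$ only to select the observations that come from near a given point. The position of the surface is then determined from moments of the selected observations.

Let $\mathcal P$ be the polynomials on $\mathbb R^3$ of degree at most $2\bar\beta$, and let $\|P\|$ be the largest absolute coefficient of $P$. With $\Delta$ the Laplacian, the operators $H_s=\exp(s\Delta/2)$, $s\in\mathbb R$, form a group on $\mathcal P$, and $\mathbb EP(y+\sigma e_1)=H_{\sigma^2}P(y)$. Correcting moments in this way underlies adjusted least squares for algebraic hypersurfaces (Usevich and Markovsky, 2016). We need the following nonparametric stability bound, where $\nu(P)=\int P\,d\nu$.

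**Lemma 3** *Let $2\le\beta_1\le\beta_0\le\bar\beta$, $\Lambda\ge1$ and $r>0$. For $j=0,1$ let $M_j\in\mathcal M(\beta_j)$ and $\sigma_j\in[1/L,L]$. Suppose that for every $x\in M_1$ there are signed measures $\nu_j$ on $M_j$ such that*
$$\nu_1(1)\ge1/\Lambda,\qquad|\nu_j|(1)\le\Lambda,\qquad\int|y-x|^{\beta_j}\,d|\nu_j|(y)\le r,$$
$$|\nu_0(H_{\sigma_0^2}P)-\nu_1(H_{\sigma_1^2}P)|\le r\|P\|\qquad(P\in\mathcal P).$$
*Then $d_H(M_0,M_1)+|\sigma_0-\sigma_1|\le Cr$, where $d_H$ is the Hausdorff distance and $C$ depends only on $L,\bar\beta,\Lambda$.*

### 2.4. Construction of the Prior

We use finitely supported priors to establish that a rate is attainable, as do Hoffmann et al. (2015, §4). See also Ritov et al. (2014) on the existence of minimax Bayes procedures. The weights come from the following auxiliary lemma, proved by the fixed point argument of Nash (1951). We claim no novelty for this device.

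**Lemma 4** *Let $\Theta_N$ be a finite set of parameters and let $\phi(\theta,Z)$ be bounded and measurable. There is a prior $\pi$ on $\Theta_N$ such that*
$$\mathbb E_\theta\sum_{\theta'}\phi(\theta',Z)\,\pi(\theta'\mid Z)\le\mathbb E_\theta\,\phi(\theta,Z)\qquad\text{for every }\theta\in\Theta_N.$$

## 3. Acceptance Regions and Posterior Convergence Rates

### 3.1. General Notation

Positive constants $c,C$ do not depend on $N$ or $\theta$ and may change from line to line. The sample size is always taken sufficiently large. We use the losses
$$d_1(\theta,\theta')=\|S-S'\|_{L_2(G)}+|\sigma-\sigma'|,\qquad d_2(\theta,\theta')=d_H(M_S,M_{S'})+|\sigma-\sigma'|.$$
The first is equivalent to the loss of Binette et al. (2020). Put
$$\epsilon_N(\alpha)=N^{-\frac{\alpha}{2\alpha+2}},\qquad a_N(\alpha)=\Big(\frac{\log N}N\Big)^{\frac\alpha{2\alpha+2}},\qquad b_N(\beta)=\Big(\frac{\log N}N\Big)^{\frac1{2\beta+2}},$$
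$$\rho_N(\alpha,\beta)=\max\{b_N(\beta),a_N(\alpha)\}^\beta,\qquad\rho_N^\circ(\alpha,\beta)=\max\Big\{b_N(\beta),\frac{a_N(\alpha)}{\log N}\Big\}^\beta.$$
If $\alpha\beta\ge1$, both rates equal $(\log N/N)^{\beta/(2\beta+2)}$. If $\alpha\beta<1$, then $\rho_N=(\log N/N)^{\alpha\beta/(2\alpha+2)}$ and eventually $\rho_N^\circ=\rho_N/(\log N)^\beta$.

### 3.2. Acceptance Regions

*Acceptance regions* for a class are events $\mathcal A_\theta$ in the sample space, one for each $\theta$ in the class, with $\mathbb P_\theta(\mathcal A_\theta^c)\le N^{-4}$. The class is *resolved at radius $r$ in $d$* if they can be chosen so that $\mathcal A_\theta\cap\mathcal A_{\theta'}\ne\emptyset$ implies $d(\theta,\theta')\le r$.

**Proposition 5**

*(a) The union of the classes $\Theta(\alpha,\beta)$ has acceptance regions with the following property. If $\theta_j\in\Theta(\alpha_j,\beta_j)$ for $j=0,1$ and $\mathcal A_{\theta_0}\cap\mathcal A_{\theta_1}\neq\emptyset$, then*
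$$d_2(\theta_0,\theta_1)\le C\max_j\rho_N(\alpha_j,\beta_j),\qquad C=C(L,G,\bar\beta).$$

*(b) For fixed $\beta$, the class $\Theta^\circ(\alpha,\beta)$ is resolved at radius $C\rho_N^\circ(\alpha,\beta)$ in $d_2$, uniformly for $\alpha$ in compact subsets of $(0,1/\beta)$.*

*(c) The class $\mathcal H(\alpha)$ is resolved at radius $C\epsilon_N(\alpha)$ in $d_1$, uniformly for $\alpha$ in compact subsets of $(0,\infty)$.*

### 3.3. Rate of Convergence of the Posterior

**Definition 6** *Under priors $\Pi_N$, the posterior contracts over $\Theta$ at rate $r_N$ in $d$ if, for every $A_N\to\infty$,*
$$\sup_{\theta_0\in\Theta}\mathbb E_{\theta_0}\Pi_N\{d(\theta,\theta_0)>A_Nr_N\mid Z\}\to0.$$

**Theorem 7**

*(a) There are tensor product priors, depending only on $N,L,G,\bar\beta$, such that for every $\alpha>0$ and every $\beta\in[2,\bar\beta]$ the posterior contracts over $\Theta(\alpha,\beta)$ at rate $\rho_N(\alpha,\beta)$ in $d_2$.*

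*(b) For each $\beta$ there are tensor product priors, not depending on $\alpha$, such that for every $\alpha>0$ the posterior contracts over $\Theta(\alpha,\beta)$ both at rate $\epsilon_N(\alpha)$ in $d_1$ and at rate $\rho_N(\alpha,\beta)$ in $d_2$.*

*(c) Statement (b) holds with $\Theta^\circ$ and $\rho_N^\circ$ in place of $\Theta$ and $\rho_N$.*

*(d) The assertion about $d_1$ in (b) holds with $\mathcal H(\alpha)$ in place of $\Theta(\alpha,\beta)$.*

**Theorem 8** *Let $\beta\ge2$ and $0<\alpha\le\beta$, and let $L$ be sufficiently large. There is $c>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\hat M}\ \sup_{\theta\in\Theta(\alpha,\beta)}\mathbb P_\theta\{d_H(\hat M,M_S)\ge c\rho_N(\alpha,\beta)\}\ge1/2,$$
*where the infimum is over all possibly randomized estimators. The same holds with $\Theta^\circ$ and $\rho_N^\circ$ in place of $\Theta$ and $\rho_N$.*

All proofs are in Appendix A. A posterior draw is a randomized estimator, so the two theorems identify the minimax rates on both classes, and no prior can improve on them. Part (d) needs no geometric assumption. It is the log-free form of the rate of Binette et al. (2020), is of the same kind as the results of Gao and Zhou (2016), and is included for comparison. The new statements are (a)–(c) and Theorem 8.

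## 4. Discussion

The threshold $\alpha\beta=1$ has a direct interpretation. Optimal estimation of a $\beta$-smooth surface pools observations over patches of diameter $b_N(\beta)$, while the coordinates locate each noiseless point to within $a_N(\alpha)$. The coordinates suffice to form the patches when $a_N(\alpha)\le b_N(\beta)$, which is the condition $\alpha\beta\ge1$. In particular, any $\alpha\ge1/2$ suffices for every $\beta\ge2$.

The results have several limits. The priors use the constant $L$, differ between the parts of Theorem 7, and come with no sampling algorithm. We bound the design density and the noise level on both sides. As in the theory of Binette et al. (2020), the coordinates are independent of the noise, which need not hold if they are computed from the same cloud. The lower bounds for $\alpha\beta<1$ use folded parameterizations, and we do not determine the rate in that range for injective ones. It also remains open whether $\rho_N^\circ$ can be attained adaptively in both indices.

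## Appendix A.

*Proof of Lemma 3.* The loss is bounded, so we may assume that $r$ is small. Here $o(1)$ denotes a quantity tending to zero uniformly as $r\to0$. Put $\delta=\sigma_1^2-\sigma_0^2$. Taking $P=H_{-\sigma_0^2}R$ gives
$$|\nu_0(R)-\nu_1(H_\delta R)|\le Cr\|R\|\qquad(R\in\mathcal P).\tag{3}$$
With $R=1$ we get $\nu_0(1)\ge1/(2\Lambda)$, so $d(x,M_0)^{\beta_0}\le2\Lambda r$ for every $x\in M_1$. With $R=|\cdot-x|^2$ we have $H_\delta R=R+3\delta$, and $|\nu_j|(R)=o(1)$ by Hölder's inequality. Hence $\delta=o(1)$.

Let $f$ define $M_0$ as in Definition 1, and put $D=\max_{M_1}|f|=o(1)$. By the implicit function theorem, near each of its points $M_1$ is a graph with bounded $C^{\beta_1}$ norm over a tangent disc of fixed radius. In this chart $f$ has bounded $C^{\beta_1}$ norm and is bounded by $D$. Its Taylor polynomial at the center is therefore $O(D)$ on the disc of radius $D^{1/\beta_1}$. Equivalence of norms on polynomials shows that the gradient of $f$ along $M_1$ is everywhere at most $CD^{1-1/\beta_1}$. It follows that, for $x,y\in M_1$,
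$$|f(y)-f(x)|\le CD^{1-1/\beta_1}|y-x|\le\frac D{2\Lambda^2}+C|y-x|^{\beta_1}.$$
For points not in a common chart the first inequality follows from $|f|\le D$. The second is Young's inequality.

Choose $x\in M_1$ with $f(x)=D$, changing the sign of $f$ if necessary. Let $F$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil\beta_0\rceil-1$. Then $\|F\|\le C$, $F^2\in\mathcal P$, and
$$|F(y)|\le C|y-x|^{\beta_0}\ \text{ on }M_0,\qquad|F(y)-D|\le\frac D{2\Lambda^2}+C|y-x|^{\beta_1}\ \text{ on }M_1.$$
Consequently
$$|\nu_0(F)|+|\nu_0(F^2)|\le Cr,\qquad\nu_1(F)\ge\frac D{2\Lambda}-Cr,\qquad|\nu_1(F^2)|\le C(D^2+r).$$
Inequality (3) with $R=F$ gives $D\le C(r+|\delta|)$. Next, on $B(0,L)$,
$$H_\delta F^2=F^2+\delta(|\nabla F|^2+F\Delta F)+O(\delta^2).$$
Since $\int|y-x|\,d|\nu_1|=o(1)$ and $d(x,M_0)=o(1)$,
$$\nu_1(|\nabla F|^2+F\Delta F)=\nu_1(1)|\nabla f(x)|^2+o(1)\ge c.$$
Thus (3) with $R=F^2$ gives $|\delta|\le C(r+D^2+\delta^2)$. As $D$ and $\delta$ are $o(1)$, the two bounds imply $D+|\delta|\le Cr$. This controls $|\sigma_0-\sigma_1|$, and also $\sup_{M_1}d(\cdot,M_0)\le LD$.

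For the other direction, let $y\in M_0$ and let $z$ be a nearest point of $M_1$. Then $y-z$ is normal to $M_1$ at $z$. The vector $\nabla f(z)$ has length at least $1/L-o(1)$ and tangential component $o(1)$. Therefore
$$0=|f(y)|\ge|y-z|/(2L)-D-C|y-z|^2.$$
So either $d(y,M_1)\le4LD$ or $d(y,M_1)\ge c$. The first alternative holds for some $y\in M_0$, and by connectedness it holds for all. ■

*Proof of Lemma 4.* Let $g_\theta(\pi)$ be the left side minus the right side. All likelihoods are positive, so $g_\theta$ is continuous on the simplex by dominated convergence. When $\theta\sim\pi$, a posterior draw has the same joint law with $Z$ as $\theta$ has. Hence $\sum_\theta\pi_\theta g_\theta(\pi)=0$.

By Brouwer's theorem, the map $\pi_\theta\mapsto(\pi_\theta+g_\theta^+)/(1+\sum_{\theta'}g_{\theta'}^+)$ has a fixed point. There $g_\theta^+=\pi_\theta\sum_{\theta'}g_{\theta'}^+$. Multiplying by $g_\theta$ and summing gives $\sum_\theta(g_\theta^+)^2=0$. ■

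*Proof of Proposition 5(a).* Split the sample into three parts of size $n=\lfloor N/3\rfloor$. The second part is needed only in (b). Since $\rho_N(\alpha,\beta)=\rho_N(\alpha\wedge1,\beta)$, we may assume $\alpha\le1$.

We build a pilot estimator from the first part by the method of Lepski (1990). For each $j\geq0$ such that $h_j=2\pi2^{-j}\ge(\log N/N)^{1/2}$, partition $\mathbb T^2$ into squares $Q$ of side $h_j$. On $Q$ set
$$\hat S_j=\{nG(Q)\}^{-1}\sum_ip_i1_Q(t_i),\qquad s_j=C_*\{\log N/(Nh_j^2)\}^{1/2}.$$
For large $C_*$, Bernstein's inequality shows that the following has probability at least $1-N^{-6}$.

(i) For every $j$ and $Q$, the value of $\hat S_j$ on $Q$ is within $s_j$ of the $G$-average of $S$ over $Q$.

Let $\tilde S=\hat S_{\hat\jmath}$, where $\hat\jmath$ is the least $j$ with $\|\hat S_j-\hat S_k\|_\infty\le4s_k$ for all $k>j$. Suppose that $\|S\|_{C^\alpha}\le L$, and choose $j^*$ with $1\le h_{j^*}/a_N(\alpha)^{1/\alpha}<2$. For $k\ge j^*$ the bias is at most $Ch_k^\alpha\le s_k$, if $C_*$ is large. Thus (i) gives $\|\hat S_k-S\|_\infty\le2s_k$ for these $k$. It follows that $\hat\jmath\le j^*$ and
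$$\|\tilde S-S\|_\infty\le6s_{j^*}\le C_0a_N(\alpha),\tag{4}$$
with $C_0$ independent of $\alpha\in(0,1]$.

Let $\mathcal A_\theta$ be the event that (i) and the next two statements hold. Indices now run over the third part.

(ii) Every ball $B(x,b)$ with $x\in M_S$ and $N^{-1/6}\le b\le1$ contains $S(t_i)$ for at least $cNb^2$ indices $i$.

(iii) For every set $I=\{i:|\tilde S(t_i)-x|\le b\}$ with $x\in\mathbb R^3$, $b>0$ and $|I|\ge\sqrt N$,
$$\Big|\frac1{|I|}\sum_{i\in I}\{P(p_i)-H_{\sigma^2}P(S(t_i))\}\Big|\le C\|P\|\Big(\frac{\log N}{|I|}\Big)^{1/2}\qquad(P\in\mathcal P).$$

Each fails with probability at most $N^{-6}$. For (ii), use (1) and Chernoff's bound over dyadic radii and an $N^{-1}$-net of $M_S$. For (iii), condition on the first part and on the design. Balls in $\mathbb R^3$ have VC dimension four, so there are at most $N^4$ sets $I$. For each monomial the summands are independent and centered, with bounded variance. Truncation at $|e_i|\le\log N$ bounds them by a power of $\log N$, and changes probabilities and means by less than any power of $N^{-1}$. Bernstein's inequality and a union bound give (iii).

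Now take a sample in $\mathcal A_{\theta_0}\cap\mathcal A_{\theta_1}$, with the parameters labelled so that $\beta_1\le\beta_0$. Put $b_j=\rho_N(\alpha_j,\beta_j)^{1/\beta_j}\in[N^{-1/6},1]$. Given $x\in M_{S_1}$, let
$$I=\{i:|\tilde S(t_i)-x|\le(C_0+1)b_1\},$$
and let $\nu_j$ be the empirical distribution of $S_j(t_i)$, $i\in I$. By (4) and (ii), $|I|\ge cNb_1^2\ge\sqrt N$. For $i\in I$, (4) also gives
$$|S_1(t_i)-x|\le Cb_1,\qquad|S_0(t_i)-x|\le C(b_0+b_1).$$
Since $b_1^{\beta_0}\le b_1^{\beta_1}$, the integral conditions of Lemma 3 hold with $r=C(b_0^{\beta_0}+b_1^{\beta_1})$. By (iii), both $\nu_j(H_{\sigma_j^2}P)$ are within
$$C\|P\|\{\log N/(Nb_1^2)\}^{1/2}\le C\|P\|b_1^{\beta_1}$$
of the same average of the $P(p_i)$. Lemma 3 completes the proof. ■

*Proof of Proposition 5(b).* We must now localize more finely than the pilot allows. We use unbiased estimates of a polynomial approximation, following Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020). To obtain the exact logarithm we expand across scales, with degrees that decrease geometrically.

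Write $a=a_N(\alpha)$ and $h=h_{j^*}$, so that $Nh^2a^2\asymp\log N$. Call the squares of side $h$ *cells*. Let $\gamma=(1-\alpha\beta)/(6\alpha+6)$. Then
$$\sqrt N\,a^{\beta+1}\ge N^{3\gamma},\qquad h/a\le CN^{-3\gamma}\log N.\tag{5}$$
Fix $q\ge2$ with $\gamma q\ge9$ throughout the compact set of values of $\alpha$. Put $K=\lfloor\tau\log N\rfloor$ and $b=a/K$, where $\tau\in(0,1]$ is chosen below. Constants up to (8) do not depend on $\tau$.

Condition on the first part of the sample, and on which cell contains each design point of the second part. Outside an event of probability $2N^{-6}$, (i) holds and every cell contains at least $cNh^2$ of these points. The observations of the second part remain independent, and those in a cell $Q$ have design law $G(\cdot\mid Q)$. Expectations and norms $\|\cdot\|_q$ below are conditional.

*Step 1: the weights.* Fix $x$ in an $N^{-1}$-net of $B(0,L)$ of size $O(N^3)$. Let $U$ be the union of the cells that meet $\{|\tilde S-x|\le(C_0+1)a\}$. By (4) and (2),
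$$\{|S-x|\le a\}\subset U\subset\{|S-x|\le Ca\},\qquad G(U)\le Ca^2.$$
For $t\in U$, let $Q_j$ be the dyadic square of side $2^{-j}h$ containing $t$, and let $\bar S_j$ be the $G$-average of $S$ over it. Put $V_0=\bar S_0-x$ and $V_j=\bar S_j-\bar S_{j-1}$. Then $|V_j|\le C_1a2^{-j\alpha}$ for some $C_1\ge1$. Let $J=O(\log K)$ be the least integer with $2^{-J\alpha}\le K^{-\beta-4}$, and set
$$K_j=\lceil e^2C_1K2^{-j\alpha}+\sqrt K\,\rceil,\qquad\text{so that}\quad\sum_{j=0}^J(j+1)K_j\le CK.\tag{6}$$

In each cell, divide the observations of the second part, in order of their indices, into groups of size at least $cNh^2/K$. Label the groups by $(j,l)$ with $0\le j\le J$ and $1\le l\le K_j$. Let $Y_{0l}(t)$ be the average of $p_i-x$ over group $(0,l)$ of $Q_0$. For $j\ge1$, let $Y_{jl}(t)$ be the average over group $(j,l)$ of
$$G(Q_0)\Big\{\frac{1_{Q_j}(t_i)}{G(Q_j)}-\frac{1_{Q_{j-1}}(t_i)}{G(Q_{j-1})}\Big\}p_i.$$
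For fixed $t$ these vectors are independent, and $\mathbb EY_{jl}=V_j$. Rosenthal's inequality gives
$$\|Y_{jl}\|_q\le|V_j|+C4^j\{K/(Nh^2)\}^{1/2}\le C4^ja.$$

Choose a nonnegative Schwartz function $\kappa(z)=\int_{|\omega|\le1}e^{\mathrm i\omega\cdot z}\hat\kappa(\omega)\,d\omega$ with $\kappa\ge1$ on the unit ball. A multiple of the squared Fourier transform of a narrow even bump will do. Set $W=0$ outside $U$, and on $U$ define
$$W(t)=\mathrm{Re}\int\hat\kappa(\omega)\prod_{j=0}^J\Big\{\sum_{k<K_j}\frac1{k!}\prod_{l=1}^k\frac{\mathrm i\,\omega\cdot Y_{jl}(t)}b\Big\}\,d\omega.$$
The mean of the $j$th factor is a Taylor polynomial of $e^{\mathrm i\omega\cdot V_j/b}$. Its error is at most $(C_1K2^{-j\alpha})^{K_j}/K_j!\le e^{-\sqrt K}$. Also $\sum_jV_j=\bar S_J-x$ and $|\bar S_J-S(t)|/b\le CK^{-\beta-3}$. Therefore
$$|\mathbb EW(t)-\kappa\{(S(t)-x)/b\}|\le CK^{-\beta-3}\qquad(t\in U).\tag{7}$$
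By independence, the inequality $K\le2^jK_j$, and (6),
$$\|W(t)\|_q\le C\prod_j\sum_{k<K_j}\frac{(C8^jK_j)^k}{k!}\le C\prod_j(eC8^j)^{K_j}\le e^{CK}\le N^\gamma,\tag{8}$$
where the last inequality fixes $\tau$.

*Step 2: concentration.* From the third part form the statistic $T_x(P)=(nb^2)^{-1}\sum_iW(t_i)P(p_i)$. Apply Rosenthal's inequality given $W$, and then use (8), $G(U)\le Ca^2$ and $Na^2\ge1$. For each monomial $P\in\mathcal P$, this and (5) give
$$\Big\|T_x(P)-b^{-2}\int W\,(H_{\sigma^2}P)(S)\,dG\Big\|_q\le\frac{CN^\gamma a}{\sqrt Nb^2}\le N^{-\gamma}b^\beta.\tag{9}$$
The restrictions of $W$ to the at most $Ca^2/h^2$ cells of $U$ are independent. For any fixed function $\varphi$ with $|\varphi|\le1$, the same inequalities give
$$\Big\|b^{-2}\int_U(W-\mathbb EW)\varphi\,dG\Big\|_q\le\frac{CN^\gamma ah}{b^2}\le N^{-\gamma}K^{-\beta-1}.\tag{10}$$

By Auerbach's lemma, the finite-dimensional space $\{R(S)|_U:R\in\mathcal P\}$ has a basis of functions of supremum norm one whose coefficient functionals also have norm one. Apply (10) to this basis. By Markov's inequality, outside probability $CN^{3-\gamma q}\le CN^{-6}$ the variables in (9) and (10) are at most $b^\beta$ and $K^{-\beta-1}$ in absolute value, for all net points, monomials and basis functions. Let $\mathcal A_\theta$ be this event, intersected with (i) and the event on cell counts.

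*Step 3: the measures.* On $\mathcal A_\theta$, inequality (7) and Step 2 yield
$$\Big|b^{-2}\int_U[W-\kappa\{(S-x)/b\}]R(S)\,dG\Big|\le CK^{-\beta-1}\sup_U|R(S)|\qquad(R\in\mathcal P).$$
By the Hahn–Banach and Riesz theorems, this functional of $R$ is represented by a signed measure on the closure of $S(U)$, of total variation at most $CK^{-\beta-1}$. Let $\nu$ be the sum of that measure and the image under $S$ of $b^{-2}\kappa\{(S-x)/b\}1_U\,dG$. Then
$$|T_x(P)-\nu(H_{\sigma^2}P)|\le Cb^\beta\|P\|,\qquad\int(1+|y-x|/b)^\beta\,d|\nu|(y)\le C.$$
The second bound uses $|y-x|\le CKb$ for the first summand of $\nu$, and (2) with the decay of $\kappa$ for the second. If $d(x,M_S)\le N^{-1}\le b/2$, then (1) gives $\nu(1)\ge1/(4L)-o(1)$.

The statistic $T_x$ does not depend on $\theta$. If two acceptance regions meet, assign to each point of $M_{S_1}$ the two measures belonging to its nearest net point. Lemma 3 applies with $r=Cb^\beta\le C\rho_N^\circ$. ■

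*Proof of Proposition 5(c).* Let $m=\lceil N^{1/(2\alpha+2)}\rceil$, and let $\mathcal T$ be the $\mathbb R^3$-valued trigonometric polynomials of degree at most $m$ in each variable. Write $\|\cdot\|_N$ for the empirical $L_2$ norm and $\mathsf P$ for the empirical projection onto $\mathcal T$. Let $\mathcal A_\theta$ be the event that $\|T\|_{L_2(G)}\le2\|T\|_N$ for all $T\in\mathcal T$, and that
$$\|\mathsf P(p-S)\|_N\le Cm/\sqrt N,\qquad\big|\,\|p-S\|_N/\sqrt3-\sigma\big|\le m/\sqrt N.$$
The displayed conditions fail with probability $O(e^{-cm^2})$ by chi-square tail bounds. For the first condition we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It states that if independent positive semidefinite $k\times k$ matrices have norm at most $R$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $ke^{-1/(8R)}$. For the Gram matrix in an $L_2(G)$-orthonormal basis we have $k\le Cm^2$ and $R\le Cm^2/N$, which suffices.

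Suppose that two regions meet. Jackson's theorem gives $T\in\mathcal T$ with $\|S_0-S_1-T\|_\infty\le Cm^{-\alpha}$. Then
$$\|T\|_N\le\|\mathsf P(S_0-S_1)\|_N+Cm^{-\alpha}\le C\epsilon_N.$$
So $S_0-S_1$ is $O(\epsilon_N)$ in both norms, and the last condition gives $|\sigma_0-\sigma_1|\le C\epsilon_N$. ■

*Proof of Theorem 7.* Suppose that a finite set $\Theta_N$ carries weights $N^{-2}\le w(\theta)\le C$ and events with $\mathbb P_\theta(\mathcal A_\theta^c)\le N^{-3}$. Apply Lemma 4 to $\phi(\theta,Z)=w(\theta)+N1(Z\notin\mathcal A_\theta)$, whose mean is at most $2w(\theta)$. By Markov's inequality, a posterior draw $\theta'$ satisfies
$$\mathbb P_\theta\{Z\in\mathcal A_\theta\cap\mathcal A_{\theta'},\ w(\theta')\le Aw(\theta)\}\ge1-2/A-C/N\tag{11}$$
for all $\theta\in\Theta_N$ and $A\ge1$.

Restrict $\alpha$ to the grid $\{j/\log N:1\le j\le\log^2N\}$. In (a), also restrict $\beta$ to the points $2+j/\log N$ of $[2,\bar\beta]$. Rounding fixed indices down to the grid enlarges the class and changes each rate by a bounded factor. In each grid class choose a finite $N^{-2}$-net for $\|S-S'\|_\infty+|\sigma-\sigma'|$, which is possible by the Arzelà–Ascoli theorem. Let $\Theta_N$ be the union of these nets.

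For (a), let $w(\theta)$ be the least $\rho_N(\alpha,\beta)$ among the grid classes containing $\theta$, and use the regions of Proposition 5(a). On the event in (11) we have $d_2(\theta,\theta')\le CAw(\theta)$, as required.

For (b) and (c), let $r_k(\alpha)$ be the least positive multiple of $1/N$ at which the class with index $\alpha$ is resolved in $d_k$. The classes are nested, so $r_1$ and $r_2$ are nonincreasing. Let $\alpha(\theta)$ be the largest grid index whose class contains $\theta$, and put
$$w(\theta)=r_1(\alpha(\theta))\,r_2(\alpha(\theta)).$$
Let $\mathcal A_\theta$ be the intersection of the resolving regions of $\theta$ over $k=1,2$ and all grid indices up to $\alpha(\theta)$. Its complement has probability at most $2N^{-4}\log^2N\le N^{-3}$. On the event in (11),
$$d_k(\theta,\theta')\le r_k\{\alpha(\theta)\wedge\alpha(\theta')\}\le Ar_k(\alpha(\theta))\qquad(k=1,2).$$
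Indeed, if $\alpha(\theta')<\alpha(\theta)$, the two ratios $r_k(\alpha(\theta'))/r_k(\alpha(\theta))$ are at least one and their product is at most $A$.

At the grid point just below a fixed $\alpha$, Proposition 5 gives $r_1\le C\epsilon_N(\alpha)$ and $r_2\le C\rho_N(\alpha,\beta)$. In case (c) it gives $r_2\le C\rho_N^\circ(\alpha,\beta)$, by its part (a) if $\alpha\beta\ge1$ and by its part (b) otherwise. For (d), use the same argument with $w=r_1$ and only $k=1$.

Two approximations finish the proof. First, replace each atom of the prior by a tensor product surface within uniform distance $\eta\le1/N$, keeping its weight and its $\sigma$. For fixed $N$ the posterior weights converge pointwise as $\eta\to0$. By dominated convergence we can choose $\eta$ so that, for each of the finitely many $\theta\in\Theta_N$, the law of the index of the drawn atom changes by at most $1/N$ in total variation.

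Second, an arbitrary true parameter lies within $N^{-2}$ of a point of $\Theta_N$ in its grid class. By Pinsker's inequality the two laws of $Z$ differ by $O(1/N)$ in total variation. Both approximations change the losses by at most $1/N$. Letting $A\to\infty$ proves the theorem. ■

*Proof of Theorem 8.* Take $\sigma=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$.

Let $\Phi:\mathbb T^2\to\mathbb R^3$ be a smooth embedding that maps an open set $O$ into a horizontal plane. Consider functions $g$ supported in a fixed compact subset of $O$, with bounded $C^\beta$ norm and with $C^1$ norm tending to zero. The maps $\Phi_g=\Phi+(0,0,g)$ are uniformly bi-Lipschitz. Their images are obtained from that of $\Phi$ by ambient diffeomorphisms whose differences from the identity are bounded in $C^\beta$ and small in $C^1$. They therefore lie in $\mathcal M(\beta)$ for large $L$. Over $\Phi(O)$ they are Lipschitz graphs, so
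$$d_H\{\Phi_g(\mathbb T^2),\Phi_{g'}(\mathbb T^2)\}\ge c\|g-g'\|_\infty.\tag{12}$$

*Step 1: the bound $b_N^\beta$ on both classes.* Let $b=b_N(\beta)$. Take $cb^{-2}$ disjointly supported translates $g$ of $\eta b^\beta\chi(u/b)\chi(v/b)$. The parameters $(\Phi_g,1)$ lie in $\Theta^\circ(\beta,\beta)\subset\Theta^\circ(\alpha,\beta)$. Their pairwise Kullback–Leibler divergences are at most $C\eta^2Nb^{2\beta+2}=C\eta^2\log N$. For small $\eta$, Fano's inequality and (12) give the bound. This settles the case $\alpha\beta\ge1$.

Now let $\alpha\beta<1$. Divide $[-\pi,\pi]^2$ into square cells of side $h\asymp(\log N/N)^{1/(2\alpha+2)}$, with an even number along each side. Put $a=h^\alpha\asymp a_N(\alpha)$. There are fewer than $N$ cells. With probability tending to one, each contains at most $CNh^2\le Ca^{-2}\log N$ design points, and we condition on such a design. Let $s\in[0,1]^2$ be the rescaled position within a cell. Fix a continuous piecewise affine $\psi(s)\in[0,1]$ that vanishes on the boundary and equals one on the *central square* $[1/4,3/4]^2$.

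In each remaining step we construct two random maps $S=\Phi_g\circ X$, with $X:\mathbb T^2\to\mathbb T^2$. With probability tending to one, each belongs to the required class and has the nonrandom image $\Phi_g(\mathbb T^2)$. We show that the two marginal laws of the data have total variation distance $o(1)$. Le Cam's two-hypothesis argument and (12) then give the result. In both steps $X$ is a uniformly Lipschitz map plus a perturbation of size $O(a)$ and Lipschitz constant $O(a/h)$, so $\|S\|_{C^\alpha}\le C$.

*Step 2: the bound $a^\beta$ on $\Theta$.* We first match moments on two curves. Let $K=\lceil C_2\log N\rceil$ and $k=K^3$. The constant $C_2$ and an integer $l_0$ are chosen after (14), independently of the constant $\epsilon\in(0,1/2)$ in
$$g_0(\xi)=k^{-\beta}\cos(k\xi)\chi(\xi/2),\qquad g_1(\xi)=g_0(\xi)+\epsilon^\beta\chi(\xi/\epsilon).$$
Let $P(\xi,z)=\sum_{l\le l_0}P_l(\xi)(k^\beta z)^l$ with $\deg P_l\le K$. Suppose that $|P(\xi,g_0(\xi))|\le1$ on $\mathcal I=\{\epsilon\le|\xi|\le1\}$.

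Let $B$ be the maximum of $|\sum_lP_l(\xi)y^l|$ over $\xi\in\mathcal I$ and $|y|\le1$. Within distance $2\pi/k$ of any $\xi\in\mathcal I$, in the same component, there is $\xi'$ with $\cos k\xi'=y$. Markov's inequality for derivatives of polynomials gives $B\le1+8\pi K^2B/k$. Hence $B\le2$, and $|P_l|\le C$ on $\mathcal I$.

Write $P_l(\xi)=P_l^{\rm e}(\xi^2)+\xi P_l^{\rm o}(\xi^2)$. On $[\epsilon^2,1]$ these two polynomials are bounded by $C$ and $C/\epsilon$. By Chebyshev's extremal inequality, their bounds on $[0,\epsilon^2]$ are larger by at most the factor $\{(1+\epsilon)/(1-\epsilon)\}^{K/2}\le e^{2\epsilon K}$. For a sufficiently small constant $\epsilon$ it follows that
$$\Big|\int_{-\epsilon}^\epsilon\{P(\xi,g_1(\xi))-P(\xi,g_0(\xi))\}\,d\xi\Big|\le Ck^{\beta l_0}e^{2\epsilon K}\le1/a.$$
By the Hahn–Banach and Riesz theorems, for all $P$ of the stated degrees this integral equals $\int P(\xi,g_0(\xi))\,d\lambda$, where $\lambda$ is a signed measure on $\mathcal I$ of total variation at most $1/a$. Taking $P=1$ shows that $\lambda$ has total mass zero.

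Let $\mu_0$ and $\mu_1$ be the normalized sums of Lebesgue measure on $[-2,2]$ with $\lambda^+$ and with $\lambda^-$, respectively. Each dominates $ca$ times Lebesgue measure on $[-2,2]$. Since $g_0=g_1$ on $\mathcal I$,
$$\int\xi^ig_0(\xi)^l\,d\mu_0=\int\xi^ig_1(\xi)^l\,d\mu_1\qquad(i\le K,\ l\le l_0).\tag{13}$$

Choose $\Phi$ with $\Phi(x,y)=(x,y,0)$ near the origin. Under hypothesis $j$ take $g(x,y)=a^\beta g_j(x/a)\chi(y/a)$. These functions have bounded $C^\beta$ norm, are supported in $\mathcal R=(-2a,2a)\times(-a,a)$, and are at uniform distance $(\epsilon a)^\beta$.

On the half $v\le0$ of the parameter torus, let $X$ be a nonrandom Lipschitz map onto $\mathbb T^2\setminus\mathcal R$ that equals $(0,a)$ on the boundary. Its Lipschitz constant can be taken independent of $N$, because the target is a union of two intersecting affine images of the unit square. Next fix a Lipschitz map $\zeta:[0,1]^2\to[-1,1]\times[0,1]$ that vanishes outside the central square and maps some smaller square affinely onto the whole target. On each cell $Q$ of the other half put
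$$X=\big(a\xi_Q\psi(s)+h^{3/2}\zeta_1(s),\ a-2a\zeta_2(s)\big),$$
where the $\xi_Q$ are independent with law $\mu_j$.

We check (1). Outside $\mathcal R$, the image of $G$ under $X$ dominates a multiple of Lebesgue measure, by the Lipschitz property on the first half. Divide $[-2a,2a]$ into intervals of length between $h^{3/2}/2$ and $h^{3/2}$. By Chernoff's bound, with probability tending to one each interval contains $a\xi_Q$ for at least $ch^{-1/2}$ cells. Each such cell contributes density at least $ch^2/(ah^{3/2})$ on the product of that interval with $[-a,a]$. The image of $G$ thus dominates a multiple of Lebesgue measure everywhere. So $X$ is onto and (1) holds.

It remains to compare the laws of the data, which agree on the first half. On a cell of the second half, $\chi(X_2/a)\ne0$ implies $\psi=1$. Replacing $g_j(X_1/a)$ by $g_j(\xi_Q)$ therefore changes the regression function by at most $Ca^{\beta-1}h^{3/2}$. This changes the law of the data by at most $C\sqrt Nah^{3/2}\le C(h\log N)^{1/2}=o(1)$ in total variation.

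After this replacement, and after subtracting a known vector, the data in a cell are standard Gaussian noise plus $\xi_Q\mathbf v+g_j(\xi_Q)\mathbf v'$. The vectors $\mathbf v,\mathbf v'$ are orthogonal, do not depend on $j$, and satisfy
$$|\mathbf v|^2\le C\log N,\qquad|\mathbf v'|^2\le Ca^{2\beta-2}\log N\le a.$$
Let $f_0,f_1$ be the two mixture densities, $\varphi$ the standard Gaussian density, and $m_{il}$ the difference of the two sides of (13). Then $|m_{il}|\le2^{i+1}$ for all $i,l$. The Cauchy–Schwarz inequality and the identity $\int\varphi(\cdot-y)\varphi(\cdot-y')/\varphi=e^{y\cdot y'}$ give
$$\|f_0-f_1\|_1^2\le\int\frac{(f_0-f_1)^2}\varphi=\sum_{i,l}\frac{|\mathbf v|^{2i}|\mathbf v'|^{2l}}{i!\,l!}m_{il}^2\le C\sum_{i>K}\frac{(C\log N)^i}{i!}+CN^Ca^{l_0}.\tag{14}$$
Choose $C_2$ and $l_0$ so that this is at most $N^{-4}$. Summing over the independent cells gives total variation $O(1/N)$. This proves the first assertion of the theorem.

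*Step 3: the bound $(a/\log N)^\beta$ on $\Theta^\circ$.* We use two opposite ripples, as in Genovese et al. (2012), and hide their phase by moving the cells. Let $\Phi(x,y)=(\varrho(y)e^{\mathrm ix},\upsilon(y))\in\mathbb C\times\mathbb R$ be a torus of revolution with $\upsilon$ constant near $y=0$. Take
$$g_\pm(x,y)=\pm k^{-\beta}\cos(kx)\chi(y/a),\qquad k=\lceil C_3a^{-1}\log N\rceil.$$
These functions have bounded $C^\beta$ norm, because $ka\ge1$, and their uniform distance is $2k^{-\beta}$.

Fix a periodic triangulation of the unit square on whose triangles $\psi$ is affine. Choose a continuous periodic $\mathbb R^2$-valued map $\zeta$, affine on each triangle, such that:

- every linear part of $\zeta$ is nonsingular;
- $|\zeta_2|\le1$ outside the central square;
- the image of one triangle contains the disc $B(0,10)$.

On a fine triangulation the last two properties can be arranged with room to spare, and a generic perturbation of the vertex values gives the first. Let $Y(v)=2a+(2\pi-4a)|v|/\pi$, and on a cell $Q$ put
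$$X(u,v)=(u,Y(v))+a\zeta(s)+(\xi_Q\psi(s),0).$$
The $\xi_Q$ are independent $\mathrm N(0,\varsigma^2)$, where $\varsigma^2=\eta^2a^2/(4\log N)$ and $\eta$ is a small constant. With probability tending to one, $|\xi_Q|\le\eta a$ for every cell.

On this event the linear part of $X$ on each triangle is $(a/h)\{D\zeta+O(\eta)+o(1)\}$, since $h/a\to0$. Each triangle thus contributes density of order $h^2/a^2$ on its image. That image lies within $Ca$ of the base point $(u_Q,Y(v_Q))$, where $(u_Q,v_Q)$ is the center of the cell. In each cell the image of one triangle covers the disc of radius $5a$ about the base point. Every point of $\mathbb T^2$ has at least $ca^2/h^2$ base points within $5a$, and at most $C'a^2/h^2$ within $Ca$. The image of $G$ under $X$ therefore has a density bounded above and below. So $X$ is onto, and (1) and (2) hold.

We now compare the laws of the data, without conditioning on this event. The horizontal observations $z_i\in\mathbb C$ and the $\xi_Q$ have the same joint law under both signs. Given the $z_i$, the $\xi_Q$ are independent, with densities
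$$\pi_Q(\xi)\propto\exp\Big\{-\frac{\xi^2}{2\varsigma^2}+\sum_{t_i\in Q}r_i\cos(\xi\psi_i+\vartheta_i)\Big\},$$
where $\psi_i\in[0,1]$, the $\vartheta_i$ are real, and $0\le r_i\le C|z_i|$. With probability tending to one, $\sum_{t_i\in Q}r_i\le Ca^{-2}\log N$ in every cell. The function $\pi_Q$ is entire, and then for $|y|\le a$,
$$|\pi_Q(\xi+\mathrm iy)|\le\pi_Q(\xi)\exp\Big\{y^2\Big(\frac1{2\varsigma^2}+\sum_ir_i\Big)\Big\}\le N^{C_4}\pi_Q(\xi),$$
with $C_4$ independent of $C_3$. Take $C_3=C_4+2$. Shifting the contour of integration gives
$$\Big|\int e^{\mathrm ijk\xi}\pi_Q(\xi)\,d\xi\Big|\le N^{C_4}e^{-|j|ka}\le N^{-2|j|}\qquad(j\in\mathbb Z\setminus\{0\}).$$
Conditionally on the horizontal data, the phases $k\xi_Q$ modulo $2\pi$ are thus jointly within $O(1/N)$ of independent uniform variables in total variation.

Outside the central squares $X_2\in[a,2\pi-a]$, so $g_\pm\circ X=0$ there. Inside them $\psi=1$. The vertical observations therefore depend on the $\xi_Q$ only through these phases, and changing the sign of $g$ is the same as adding $\pi$ to every phase. The uniform law is invariant under this shift, so the two laws of the data differ by $o(1)$ in total variation. This proves the second assertion. ■
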